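# The statistical cost of layer-specific filters in convergent unrolled half-quadratic splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm unrolling turns iterative methods into networks that can be trained on few examples. The DECUN network of Zhao *et al.* unrolls half-quadratic splitting (HQS) with filters $\bar D+\xi_lE^l$, where a decaying schedule $\xi_l$ is imposed to obtain convergence. We show that this schedule also governs the worst-case uniform gap between training and test error. Consider $L$ layers, $C$ filters per layer and $m$ examples. For networks with uniformly invertible least-squares steps and bounded features, we bound the gap by $O\big((\sqrt{C\log L}+\sum_{l\le L}|\xi_l|)/\sqrt m\big)$, independently of the image size. We then construct deblurring problems showing that both terms are needed. These lower bounds use synthetic images of growing size. They require $C\ge4$, a large enough fidelity weight, penalty range and feature bound, and penalty perturbations of order $l^{-3/4}$ or less. For summable schedules and large $L$, the gap is $\Theta(\min\{1,\sqrt{C\log L/m}\})$. For $\xi_l=l^{-p}$ with $p\le1$ close enough to $1$, the second term is optimal up to a subpolynomial factor in $\sum_{l\le L}|\xi_l|$.

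## I. Introduction

Non-blind deconvolution estimates a sharp image from a blurred observation and a known kernel. A standard approach penalizes the $\ell^1$ norm of filter responses and solves the resulting problem by HQS, whose convergence was analyzed by Wang *et al.* [2]. Following the unrolling idea of Gregor and LeCun [3], Li *et al.* [4] learn separate filters in each iteration of a blind HQS scheme. Zhao *et al.* [1] reconcile layer-specific filters with convergence. Their network, DECUN, scales the learned part of layer $l$ by $\xi_l$, and their convergence theorem assumes $\sum_l|\xi_l|<\infty$. They also report that DECUN loses little accuracy when trained on a tenth of the images.

The amount of data that unrolled networks need has been studied mostly for other architectures. Mardani *et al.* [5] find that weight sharing helps when samples are scarce. Behboodi *et al.* [6] bound the generalization gap of weight-tied thresholding networks with a logarithmic dependence on depth. Schnoor *et al.* [7] allow untied and convolutional weights, and pay the square root of the total number of parameters. Shultzman *et al.* [8] give bounds in terms of products of weight norms.

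**Motivations and Contributions:** DECUN has as many parameters as a network with independent layers, whatever the schedule. Counting parameters therefore suggests a gap of order $\sqrt{CL/m}$ and cannot distinguish the two. We ask what the schedule gains, and how far it can be relaxed before the gain is lost. The contributions are these:

- **An upper bound linear in the schedule.** Under uniform invertibility and bounded features, all layer-specific filters together cost $O(\sum_{l\le L}|\xi_l|/\sqrt m)$. The shared parameters cost $O(\sqrt{C\log L/m})$.
- **A lower bound for every schedule.** For the parameter ranges in Assumption 2 and large $L$, the term $\sqrt{C\log L/m}$ is necessary, even with tied filters. Convergence on each image does not make the gap independent of depth.
- **A nearly matching lower bound beyond summability.** Under the same assumption, perturbations of total size $S$, spread over polynomially small steps, force a gap of $S^{-o(1)}\min\{1,S/\sqrt m\}$.

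These statements concern the worst data distribution and the worst network in the class. They do not predict the error of a particular training algorithm on natural images.

Section II defines the network and the gap. Section III states the theorems and compares them with earlier analyses. Section IV outlines the hard instances, and Section V concludes. Proofs are in the appendices.

## II. Unrolled HQS as a Learning Problem

### A. Formulation of the Network

Images are periodic two-dimensional arrays. Inner products are averaged over pixels and summed over channels, so $\|u\|$ is a root mean square. The blur $K$ is convolution with a nonnegative kernel of unit sum. A filter bank $D$ stacks $C$ convolutions of size $3\times3$. We write $|D|$ for the Euclidean norm of its taps, so its operator norm is at most $3|D|$.

Starting from $w^1=0$, layer $l$ computes
$$u^l=\arg\min_u\ \mu\|Ku-y\|^2+\beta^l\|D^lu-w^l\|^2,\qquad w^{l+1}=s_{1/\beta^l}(D^lu^l),\tag{1}$$
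where $s_\tau$ is entrywise soft-thresholding. The output is $u^L$. As in [1],
$$D^l=\bar D+\xi_lE^l,\qquad \beta^l=\bar\beta+\gamma_l.\tag{2}$$
The weight $\mu>0$ and the sequences $\xi_l,\gamma_l\in[-1,1]$ are fixed. The trainable parameters satisfy $|\bar D|\le2$, $|E^l|\le1$ and $\bar\beta\in[\beta_-,\beta_+]$, with $\beta_-\ge2$.

### B. The Generalization Gap

An example is a triple $(K,y,u)$ with $\|y\|,\|u\|\le1$. Its loss is $\min\{1,\|u^L-u\|^2\}$. Let $\mathcal P$ be a distribution on examples of a common size, and fix $\sigma\in(0,1]$ and $B\in[1,\infty]$.

**Assumption 1.** For every $l\le L$ and every example in the support of $\mathcal P$, we have $\|w^l\|\le B$, and $\|D^lv\|^2+\|Kv\|^2\ge\sigma^2\|v\|^2$ for all $v$.

A network satisfying this is *admissible* for $\mathcal P$. The second condition is a uniform version of the null-space assumption in [1]. Taking $B=\infty$ removes the first.

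We measure generalization as in [8], in the worst case over image sizes and distributions:
$$\mathcal G(L,m)=\sup_{\mathcal P}\ \mathbb E\sup_{\text{admissible networks}}\big(\text{expected loss}-\text{mean loss on }m\text{ i.i.d. examples}\big).$$
Distributions with no admissible network are omitted.

## III. Generalization Analysis of DECUN

### A. Upper and Lower Bounds

The letters $c,c_0,c_1$ denote positive absolute constants. The letter $A$ denotes a constant that may change from line to line and depends only on $C,\mu,\beta_\pm,\sigma$. In the lower bounds it may also depend on $\Gamma=\sup_l l^{3/4}|\gamma_l|$.

**Theorem 1** (Upper bound). *Let $B_l=\min\{B,\sqrt l\}$. For all $L,m\ge1$,*
$$\mathcal G(L,m)\le\frac1{\sqrt m}\Big(16\sqrt{C\log L}+A+A\sum_{l\le L}B_l|\xi_l|\Big).$$

*Proof.* See Appendix A.

The proof applies to any $[0,1]$-valued loss that is $2$-Lipschitz in $u^L$. For the lower bounds we need the following.

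**Assumption 2.** $C\ge4$, $\mu\ge10^3$, $\beta_+\ge4C$, $\Gamma<\infty$ and $B\ge B_0$, where $B_0$ is a sufficiently large constant of the same kind as $A$.

The values $C=4$, $\mu=5\times10^4$ and $\gamma_l=2^{-l}$ used in [1] lie in this range.

**Theorem 2** (Cost of depth). *Under Assumption 2, for every schedule $\xi$, all $L\ge A$ and all $m\ge1$,*
$$\mathcal G(L,m)\ge c\min\big\{1,\sqrt{C\log L/m}\big\}.$$

*Proof.* See Appendix C.

**Theorem 3** (Cost of the schedule). *There is an absolute constant $c_0$ with the following property. Let Assumption 2 hold, let $\varepsilon\in(0,1]$, and let $S$ be large enough in terms of $\varepsilon$ and $A$. If*
$$\sum_{l<L}\min\{|\xi_l|,S^{-c_0}\}\ge S,\tag{3}$$
*then $\mathcal G(L,m)\ge S^{-\varepsilon}\min\{1,S/\sqrt m\}$ for all $m\ge1$.*

*Proof.* See Appendix D.

We specialize these bounds to geometric series and $p$-series. Put $p_0=1-1/(c_0+1)$. For $\xi_l=l^{-p}$ and large $L$, condition (3) holds with $S=\frac12\log L$ if $p=1$, and with $S=\frac12L^{1-\max\{p,p_0\}}$ if $0\le p<1$. Under Assumption 2 this gives the following table, as $L\to\infty$ and uniformly in $m$.

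| Schedule | Feature bound | $\mathcal G(L,m)$ |
|---|---|---|
| geometric, or $p>3/2$ | not needed | $\Theta(\min\{1,\sqrt{C\log L/m}\})$ |
| any summable schedule | $B<\infty$ | $\Theta(\min\{1,\sqrt{C\log L/m}\})$ |
| $p=1$ | $B<\infty$ | $(\log L)^{o(1)}\min\{1,(\log L)/\sqrt m\}$ |
| $p_0\le p<1$ | $B<\infty$ | $L^{o(1)}\min\{1,L^{1-p}/\sqrt m\}$ |
| $0\le p<p_0$ | not needed | at least $L^{-o(1)}\min\{1,L^{1-p_0}/\sqrt m\}$ |

The constants in $\Theta$ are absolute. With a summable schedule, the $9CL$ layer-specific parameters thus change the gap by at most a constant factor. Among $p$-series with bounded features, this happens exactly when $p>1$. The case $p=0$ includes independently learned layers.

### B. Connections to Related Analytical Work

The closest earlier bounds are stated for other architectures. That of Schnoor *et al.* [7] grows like $\sqrt L$ for untied layers, up to logarithms. Bartlett *et al.* [9] exploit distances from reference weights, but combine them as $(\sum_l|\xi_l|^{2/3})^{3/2}$. For $p<3/2$ this has order $L^{3/2-p}$. The residual-network bounds of Yun *et al.* [10] and Marion [11] can be independent of depth, but are exponential in the total size of the residual blocks. Maurer's chain rule [12] loses a constant factor at each layer.

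Theorem 1 avoids these losses because the linear step of HQS is an orthogonal projection. Lemma 1 gives a chain rule for such maps with leading constant one. Its proof uses a classical Gaussian change of variables (see [13]).

The lower bounds combine three known ideas:

- Moreau's catching-up scheme, in which a point is pushed and then projected onto a convex set [14];
- the encoding of linear programs in three-index arrays, in the spirit of De Loera and Onn [15];
- the relaxed codeword polytope and its fractional distance, due to Feldman *et al.* [16].

Their realization inside unrolled HQS, and the resulting bounds, are new to the best of our knowledge.

## IV. Construction of Hard Deblurring Problems

We design a noiseless observation for which the fixed points of HQS reproduce a prescribed polytope. A small change of the filters pushes the state along this polytope, and thresholding keeps it inside.

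For Theorem 2, the shared filters encode a linear objective. In $L$ layers it selects one of $L^c$ vertices, and each observation displays one binary digit of that choice.

For Theorem 3, the polytope contains a tape of $N$ cells. Each cell carries about a fraction $1/N$ of the image energy, so changing it moves the image by about $N^{-1/2}$. A system of linear constraints lets the filters do this at nearly that cost. A budget $S$ therefore writes almost $S^2$ bits.

A single bit is too faint to affect the loss, so the network writes a codeword. For observation $j$, one final push meets no resistance if bit $j$ is set. Otherwise it must drag much of the tape, and it falls measurably short.

## V. Conclusion

Under Assumptions 1 and 2 with bounded features, summable schedules give DECUN the same worst-case gap as tied filters, up to constants at large depth. Just beyond summability, the gap grows essentially in proportion to $\sum_{l\le L}|\xi_l|$.

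Three questions remain. Our $p_0$ is close to $1$, and the exact exponent below it is unknown. The factor $S^{-\varepsilon}$ in Theorem 3 leaves the sample size at a fixed accuracy undetermined. We also do not know whether the feature bound is necessary for $p\le3/2$.

## Appendix A. Proof of Theorem 1

Let $\omega(X)=\mathbb E\sup_{x\in X}\langle\mathbf g,x\rangle$, where $\mathbf g$ is standard Gaussian for the inner product in use. We use Gaussian concentration and two other standard facts [17]. First, a $1$-Lipschitz map does not increase $\omega$ (Sudakov–Fernique). Second, a centered process with $\Lambda|\vartheta-\vartheta'|$-sub-Gaussian increments, indexed within a ball of radius $\delta$ in $\mathbb R^d$, has expected supremum at most $c\Lambda\delta\sqrt d$ (Dudley).

**Lemma 1.** *Let $X$ lie in the ball of radius $r$ about the origin, and let $\Omega\subset\mathbb R^d$ lie in a ball of radius $\delta$. Let $P_\vartheta$, $\vartheta\in\Omega$, be orthogonal projections with $\|P_\vartheta-P_{\vartheta'}\|\le\Lambda|\vartheta-\vartheta'|$. Then*
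$$\omega\Big(\bigcup_{\vartheta}P_\vartheta X\Big)\le\omega(X)+c\Lambda\delta r\sqrt d.$$

*Proof.* Write $P_\vartheta=\frac12(I+R_\vartheta)$ with $R_\vartheta$ symmetric and orthogonal. It suffices to prove the bound for the maps $R_\vartheta$ and for finite $X$.

Approximate $\max_x\langle\cdot,x\rangle$ uniformly by a log-sum-exp function $f$. It is smooth and convex, its gradient is Lipschitz, and $\|\nabla f\|\le r$. For skew-symmetric $J$, set $\Phi(g)=g-J\nabla f(g)$.

The map $\Phi$ is injective. Indeed, $\Phi(g)=\Phi(g')$ implies $\langle g-g',\nabla f(g)-\nabla f(g')\rangle=0$. Cocoercivity then gives $\nabla f(g)=\nabla f(g')$, and so $g=g'$.

With $T=(\nabla^2f)^{1/2}$, we have $\det\Phi'=\det(I-TJT)\ge1$, since $TJT$ is skew-symmetric. Changing variables in the Gaussian integral gives $\mathbb E\exp(\langle\mathbf g,J\nabla f\rangle-\frac12\|J\nabla f\|^2)\le1$. Hence
$$\mathbb E\exp\langle\mathbf g,J\nabla f(\mathbf g)\rangle\le\exp(\|J\|^2r^2/2)\quad\text{for every skew-symmetric }J.\tag{4}$$

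Let $R,R'$ be orthogonal. If $\|R-R'\|<2$, then $R'=e^JR$ with $J$ skew-symmetric and $\|J\|\le\frac\pi2\|R-R'\|$. Each $\mathbf g_t=e^{tJ}R\mathbf g$ is standard Gaussian, and
$$f(R'\mathbf g)-f(R\mathbf g)=\int_0^1\langle\mathbf g_t,J^T\nabla f(\mathbf g_t)\rangle\,dt.$$
By Jensen's inequality and (4), applied to multiples of $J$, this difference is $\frac\pi2r\|R-R'\|$-sub-Gaussian. If $\|R-R'\|=2$, the same holds because the difference is a centered $2r$-Lipschitz function of $\mathbf g$.

Every $f(R_\vartheta\mathbf g)$ has mean $\mathbb Ef(\mathbf g)$, so Dudley's bound finishes the proof. ∎

*Proof of Theorem 1.* Fix a sample from the support of $\mathcal P$, and put $d=9C+1$. Partition the range of $(\bar D,\bar\beta)$ into at most $(AL^2)^d$ cells of diameter at most $L^{-2}$. Consider the admissible networks in one cell. Their parameters $\vartheta=(D^l,\beta^l)$ lie in a ball of radius $\delta_l=|\xi_l|+L^{-2}$. Let $X_l$ be the set of their features $w^l$, stacked over the sample.

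Put $\alpha=(\beta^l/\mu)^{1/2}$, and let $P_\vartheta$ project onto the range of $M_\vartheta=[\alpha D^l;K]$. By (1),
$$(\alpha D^lu^l,Ku^l)=P_\vartheta(\alpha w^l,y).$$
Thus $\|w^{l+1}\|^2\le\|w^l\|^2+\mu/\beta^l$, and $X_l$ has radius at most $AB_l\sqrt m$.

Assumption 1 bounds the pseudoinverse $M_\vartheta^+$. The identities $P-P'=P(I-P')-(I-P)P'$ and $(I-P')P=(I-P')(M-M')M^+$ show that $P_\vartheta$ is $A$-Lipschitz in $\vartheta$. The same holds for its block-diagonal extension to the sample.

A layer consists of the following operations:

1. Multiply by $\alpha$ and append $y$.
2. Apply $P_\vartheta$ and keep the first block.
3. Multiply by $\beta^l/\alpha$, apply $s_1$, and multiply by $1/\beta^l$.

The three scalars have product one, and each varies over the cell by a factor $1+O(L^{-2})$. For $X$ of radius $r$ we have $\omega([1-\epsilon,1+\epsilon]X)\le(1+\epsilon)\omega(X)+\epsilon r$, since the negative part of $\sup_x\langle\mathbf g,x\rangle$ has mean at most $r/2$. Lemma 1 and Sudakov–Fernique now give
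$$\omega(X_{l+1})\le(1+AL^{-2})\,\omega(X_l)+A\sqrt m\,B_l\delta_l.$$

The output $u^L=M_\vartheta^+(\alpha w^L,y)$ is an $A$-Lipschitz function of $(w^L,B_L\vartheta)$. Therefore the loss vectors of one cell have width at most $A\sqrt m\,(1+\sum_lB_l|\xi_l|)$.

Loss vectors have norm at most $\sqrt m$. By concentration, the union over cells adds at most $\sqrt{2md\log(AL^2)}$ to the width. Symmetrization [18] bounds the gap by $\sqrt{2\pi}/m$ times the expected width. Finally, $\sqrt{8\pi d}\le16\sqrt C$. ∎

## Appendix B. Lemmas for the Lower Bounds

Fix $\bar\beta=\beta_+$, and put $\tau=1/\bar\beta\le1/(4C)$ and $\tau_l=1/\beta^l$. Let $H$ average two horizontally adjacent pixels. Define the bank $D^\circ$ by
$$D_1^\circ=I,\qquad D_i^\circ=\frac\tau{\theta_i}H,\qquad\theta_i=\frac14+\frac i{16C}\qquad(2\le i\le C).$$
Both $|D^\circ|^2$ and its squared operator norm are at most $5/4$.

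A polytope $Z\subset[-1,1]^d$ has *size $Q$* if the following hold:

- $3\le d\le Q$;
- $Z$ is defined by at most $Q$ inequalities $a\cdot z\le b$, with nonzero integer vectors $a$ and $\|a\|_1\le Q$;
- $Z$ contains an $\ell^\infty$ ball of radius $1/Q$.

Given weights $g_\nu\ge0$ of sum at most one, put $\langle z,z'\rangle_g=\sum_\nu g_\nu z_\nu z'_\nu$.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $Q\ge A$ be an integer, let $Z$ have size $Q$, and fix weights $g$ and vectors $F_2,\dots,F_C\in[-1,1]^d$. Then there are a blur $K$ depending only on $Q$ and $C$, an observation $y=Ku^\dagger$, an injective linear map $z\mapsto v_z\in\ker K$, and affine maps $U(z)=u^\circ+v_z$ and $W(z)$ with the properties below. Write $\langle z,z'\rangle_*=\langle v_z,v_{z'}\rangle$.*

*(a) The images $u^\circ,u^\dagger$ are orthogonal to $\ker K$, with $\|u^\circ\|\le\frac58$ and $\|u^\dagger-u^\circ\|\le\frac17$. Also $\|v_z\|\le\frac18\|z\|_\infty$. On $Z$, $\|W(z)\|\le1$ and $\|W(z)-W(z')\|=\|z-z'\|_*$.*

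*(b) For some $\kappa\in[\frac1{400},\frac1{384}]$ depending only on $Q$,*
$$|\langle z,z'\rangle_*-\kappa\langle z,z'\rangle_g|\le Q^{-10}\|z\|_\infty\|z'\|_\infty.$$

*(c) Suppose layer $l$ uses $D_1^l=I$ and $D_i^l=D_i^\circ+8C(C+1)\beta^l\eta_iI$ for $i\ge2$, where $|\eta_i|\le\epsilon\le Q^{-c_1}$. Call $f=\sum_i\eta_iF_i$ its push. There is $\hat z\in Z$ such that, for all $z,z'\in Z$ with $\|z'-z\|_*\le\epsilon$,*
$$\begin{aligned}\|w^{l+1}-W(z')\|^2\le{}&\|w^l-W(z)\|^2+2\langle z+f-z',\hat z-z'\rangle_*\\&-\epsilon\|w^{l+1}-W(\hat z)\|+Q^{-10}\epsilon+A\gamma_l^2.\end{aligned}\tag{5}$$
*Moreover, $\|u^l-U(z)\|\le\|w^l-W(z)\|+A(\epsilon+|\gamma_l|)$ for all $z\in Z$.*

*Proof.* **Step 1: a list of linear forms.** For each constraint vector $a$, and each vector $Qe_\nu$, take a shortest lattice path from $0$ to it. For every nonzero point $a'$ on these paths, list the forms $\pm a'\cdot z/Q$. This gives at most $4Q^2$ forms. Append $\lfloor g_\nu Q^{13}\rfloor$ copies of each of $\pm z_\nu$.

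Put $n=4Q^{13}+1$. Number the forms as $\ell_1,\ell_2,\dots$, and set $\ell_0$ and all remaining forms up to $\ell_{n+1}$ to zero.

The image has four columns and $(C+1)n(n+1)(n+2)$ rows. The numbers $n,n+1,n+2$ are pairwise coprime. Hence each triple $(a_1,a_2,a_3)$ of residues of the row index modulo these numbers occurs in exactly $C+1$ rows. In such a row, define
$$t_z=\tfrac1{24}(\ell_{a_1}+\ell_{a_2}+\ell_{a_3})(z),\qquad v_z=(t_z,-t_z,t_z,-t_z).$$
Then $|t_z|\le\|z\|_\infty/8$, and $z\mapsto v_z$ is injective. The residues of a random row are independent and the list sums to zero, so
$$\langle v_z,v_{z'}\rangle=\frac1{576}\Big(\frac1n+\frac1{n+1}+\frac1{n+2}\Big)\sum_a\ell_a(z)\ell_a(z').$$
The sum differs from $2Q^{13}\langle z,z'\rangle_g$ by at most $6Q^2\|z\|_\infty\|z'\|_\infty$. This proves (b).

**Step 2: the blur.** Let $V$ be the composition of the vertical box blurs of lengths $n,n+1,n+2$. Put $K=\frac23H+\frac13V$.

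At horizontal frequencies other than $\pi$, the multiplier of $K$ has modulus at least $(\sqrt2-1)/3>1/8$. At horizontal frequency $\pi$ it equals that of $V/3$. By the formula for the Dirichlet kernel, this is zero or has modulus at least $Q^{-O(1)}$. The kernel of $K$ consists of the images with rows $(t,-t,t,-t)$, where $t$ is a sum of zero-mean functions of periods $n,n+1,n+2$. In particular $Kv_z=0$.

**Step 3: the observation.** Every row of $u^\circ$ has the form $(\theta+\rho,\theta+\rho',\theta-\rho,\theta-\rho')$, so it has no component at horizontal frequency $\pi$. After adding $(t,-t,t,-t)$, all four entries are at least $\tau$ exactly when
$$\tau-\theta+|\rho|\le t\le\theta-\tau-|\rho'|.\tag{6}$$

For each triple, let $t^-$ and $t^+$ be the minimum and maximum of $t_z$ over $Z$. Assign its $C+1$ rows the following values of $(\theta,\rho,\rho')$:

- one row has $(\frac14,\frac14-\tau+t^-,0)$, so the lower limit in (6) is $t^-$;
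- one row has $(\frac14,0,\frac14-\tau-t^+)$, so the upper limit is $t^+$;
- for each $i\ge2$, one row has $(\theta_i,|\rho_i|,\rho_i)$, where $\rho_i=\theta_it_{F_i}/(2C)$.

All other limits in (6) allow $|t|\le\frac18$. Thus $\tau\le U(z)\le\frac34$ entrywise for $z\in Z$. Also $|u^\circ|\le\frac58$ and $Hu^\circ>0$ entrywise.

Define $q_1=1$, $q_i=\min\{1,Hu^\circ/\theta_i\}$ for $i\ge2$, and $W(z)=D^\circ U(z)-\tau q$. For $z\in Z$, we have $W(z)=s_\tau(D^\circ U(z))$, and each entry of $q$ is a subgradient of $|\cdot|$ at the corresponding entry of $W(z)$. Since $Hv_z=0$, we also have $W(z)-W(z')=(v_{z-z'},0,\dots,0)$.

The image $D^{\circ T}q$ has norm at most $2$ and no component at horizontal frequency $\pi$. Set $u^\dagger=u^\circ+\mu^{-1}(K^TK)^+D^{\circ T}q$. Then $\|u^\dagger-u^\circ\|\le128/\mu$, which completes (a), and
$$\mu K^T(KU(z)-y)+D^{\circ T}q=0.\tag{7}$$

Now consider the alternating sum of $q_i$ along a row. It vanishes when $\rho\rho'=0$, because $Hu^\circ$ then takes the same values at even and odd positions. In a row assigned to channel $i'$, the image $Hu^\circ$ equals $\theta_{i'}\pm|\rho_{i'}|$ at the positions of one parity and $\theta_{i'}$ at the others. That parity is even when $\rho_{i'}>0$. Since $|\rho_{i'}|\le1/(16C)$, the alternating sum is $-\rho_i/\theta_i$ if $i'=i$, and zero otherwise. Therefore
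$$\langle q_i,v_z\rangle=-\frac{\langle F_i,z\rangle_*}{8C(C+1)}.\tag{8}$$

**Step 4: an error bound.** For an image $u$, put $\delta(u)=\|K(u-u^\circ)\|+\operatorname{mean}(\tau-u)_+$. We claim that some $\hat z\in Z$ satisfies
$$\|u-U(\hat z)\|\le Q^{O(1)}\delta(u).\tag{9}$$
Write $\approx$ for entrywise equality up to $Q^{O(1)}\delta(u)$. By Step 2, $u\approx u^\circ+(t,-t,t,-t)$, where $t$ is a sum of three functions of one residue each. By (6), $t$ lies in $[t^-,t^+]$ up to the same error. In particular, $t\approx0$ at every triple whose forms sum to zero.

Let $T_1(a)=t(a,0,0)$, and define $T_2,T_3$ likewise. Then $t(a_1,a_2,a_3)\approx T_1(a_1)+T_2(a_2)+T_3(a_3)$. Triples with forms $(\ell,-\ell,0)$, in any order, show that $T_i(a)\approx T(\ell_a)$ for a single odd function $T$ of the form. Triples with forms $(\ell,\ell',-\ell-\ell')$ give $T(\ell+\ell')\approx T(\ell)+T(\ell')$.

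Choose $z$ so that $T(\ell)=\ell(z)/24$ for the $d$ forms $\ell=z_\nu/Q$. Adding along the lattice paths, of length at most $Q$, gives $t\approx t_z$. The upper limits $t^+$ show that $z$ violates each inequality of $Z$ by at most $\zeta=Q^{O(1)}\delta(u)$. If $z^c$ is the center of the inscribed ball, then $\hat z=z^c+(z-z^c)/(1+Q\zeta)$ lies in $Z$, and $\|z-\hat z\|_\infty\le2Q\zeta$. This proves (9).

**Step 5: one layer.** Put $E=D^l-D^\circ$ and
$$e=EU(z)+(\tau-\tau_l)q,\qquad r=D^lu^l-w^l-\tau_lq,\qquad r'=D^lu^l-w^{l+1}-\tau_lq.$$
Both $w^l-W(z)+r$ and $w^{l+1}-W(z)+r'$ equal $D^l(u^l-U(z))+e$. The normal equations of (1), together with (7), give
$$D^{lT}r=-\mu\tau_lK^TK(u^l-U(z))-\tau_lE^Tq.\tag{10}$$
Substituting for $r$ yields
$$(D^{lT}D^l+\mu\tau_lK^TK)(u^l-U(z))=D^{lT}(w^l-W(z)-e)-\tau_lE^Tq.$$
Since $D_1^l=I$, this proves the last claim of (c).

Expand the squares, and use (10) and $2\langle e,r\rangle-\|r\|^2\le\|e\|^2$. We obtain
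$$\|w^{l+1}-W(z)\|^2\le\|w^l-W(z)\|^2-2\tau_l\langle E^Tq,u^l-U(z)\rangle+\|e\|^2-\Pi,\tag{11}$$
where
$$\Pi=2\mu\tau_l\|K(u^l-u^\circ)\|^2+\|r'\|^2+2\langle w^{l+1}-W(z),r'\rangle.$$
Each entry contributes nonnegatively to the last inner product, by monotonicity of the subdifferential. A first-channel entry with $\chi=(\tau_l-u^l)_+$ contributes at least $\min\{\chi^2,2\tau_l\chi\}$ to the last two terms. Consequently,
$$\lambda\,\delta(u^l)\le\Pi+A(\lambda^2+\gamma_l^2)\qquad(0\le\lambda\le2\tau_l).\tag{12}$$

Take $\hat z$ from (9) for $u=u^l$, and put $\varrho=\|u^l-U(\hat z)\|$. By (8), the second term on the right of (11) is at most $2\langle f,\hat z-z'\rangle_*+A\epsilon(\varrho+\epsilon)$. Replacing $z$ by $z'$ on the left adds at most
$$2\langle z-z',\hat z-z'\rangle_*+2\epsilon\|w^{l+1}-W(\hat z)\|.$$
Also $\|w^{l+1}-W(\hat z)\|\le A(\varrho+\epsilon+|\gamma_l|)$.

Thus (5) holds with its last two terms replaced by $A\epsilon\varrho-\Pi+A(\epsilon^2+\gamma_l^2)$. By (9) and (12), this is at most $Q^{O(1)}\epsilon^2+A\gamma_l^2$. A large enough $c_1$ gives (5). ∎

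**Lemma 3.** *In Lemma 2, suppose $z^*\in Z$, $\|F\|_\infty\le1$, $\alpha\in(0,1]$, and $\langle F,z^*-z\rangle_g\ge\alpha\|z-z^*\|_g$ on $Z$. Consider a block of layers as in (c), with parameters $\epsilon_l$ and pushes $\epsilon_lF$, where $0<T=\sum\epsilon_l\le Q$. If the features start within distance $A$ of $W(z^*)$, they stay bounded by a constant of the same kind. Their final squared distance to $W(z^*)$ is at most*
$$A\Big((\alpha T)^{-2}+Q^{-3}+\sum_{l\in\mathrm{block}}\gamma_l^2\Big).$$

*Proof.* Put $d_l=\|w^l-W(z^*)\|$. By (b), $\|\hat z-z^*\|_*\le\|\hat z-z^*\|_g+2Q^{-5}$. Taking $z=z'=z^*$ in (5) and using the triangle inequality gives
$$d_{l+1}^2\le d_l^2-2\kappa\alpha\epsilon_ld_{l+1}+Q^{-4}\epsilon_l+A\gamma_l^2.$$
Summing shows that $d_l$ stays bounded and that some $d_{l+1}\le A/(\alpha T)$. Summing again from that layer proves the claim. ∎

**Lemma 4.** *Take $N'$ instances from Lemma 2 with a common $Q$, and numbers $b$ and $\rho>0$. Suppose that for every $\varsigma\in\{\pm1\}^{N'}$ there is a network, admissible on all the instances, whose output on instance $j$ lies within $\frac12$ of that instance's set $U(Z)$ and satisfies $\varsigma_j(\langle u^L,v_{e_3}\rangle-b)\ge\rho$. Then $\mathcal G(L,m)\ge\rho\min\{1,\sqrt{N'/m}\}$.*

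*Proof.* Draw an instance uniformly, and take the sharp image to be $u^\dagger\pm v_{e_3}$ with a fair sign. Both choices have norm at most one and blur exactly to $y$. By (a), the loss is not truncated. It equals $\bar\ell_j\mp2\langle u^L,v_{e_3}\rangle$, where $\bar\ell_j$ does not depend on the sign.

Let $m_j$ count the occurrences of instance $j$, and let $Y_j$ be the sum of their signs. Choose the network with $\varsigma_j=\operatorname{sign}Y_j$, breaking ties at random. Then $\varsigma$ is independent of the counts, so the terms $\bar\ell_j$ contribute zero to the expected gap. The constant $b$ also contributes zero. The expected gap is therefore at least $\frac{2\rho}m\sum_j\mathbb E|Y_j|$.

With $\nu=m/N'$, the inequalities of Khintchine and Hölder give
$$\mathbb E|Y_j|\ge\mathbb E\sqrt{m_j/2}\ge\frac{\nu}{\sqrt{2(1+\nu)}}.$$
Substituting proves the lemma. ∎

## Appendix C. Proof of Theorem 2

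Let $M$ be the largest power of two with $M^{5c_1+4}\le L$. Label $a=1,\dots,M$ bijectively by sign vectors $\varsigma(a)$ of length $\log_2M$. For $j\le\log_2M$, let $Z_j$ be the convex hull of $(0,1,\pm1)$ and the points
$$z^a=\big(a/M,\ a^2/M^2,\ \varsigma_j(a)\big).$$
It has $O(M)$ facets, with integer normals of size $O(M^4)$. The tetrahedron with vertices $(0,1,\pm1)$, $z^{M/2}$ and $z^M$ contains a ball of absolute radius. Hence $Z_j$ has size $Q=M^5$ for large $L$.

Use weights $g_\nu=\frac13$, and let $F=(a/M,-\frac12,0)$. Then $\langle F,z^a-z^{a'}\rangle_g=(a-a')^2/(6M^2)$, and the corresponding value at $(0,1,\pm1)$ is at least $\frac16$. By convexity, the condition of Lemma 3 holds at $z^a$ with $\alpha=1/(12M^2)$.

For each $j$ and each $i\le\lfloor(C-1)/2\rfloor$, build an instance from $Z_j$ with $F_{2i}=e_1$, $F_{2i+1}=e_2$, and all other directions zero. This gives $N'\ge cC\log L$ instances.

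A sign pattern on them determines a label $a_i$ for each $i$. In layer $l$, take
$$\epsilon_l=\frac{M^3\bar\beta}{L\beta^l},\qquad\eta_{2i}=\frac{a_i}M\epsilon_l,\qquad\eta_{2i+1}=-\frac{\epsilon_l}2,$$
and set any unused $\eta_i$ to zero. The products $\beta^l\eta_i$ do not depend on $l$, so this is a network (2) with all $E^l=0$. Also $\epsilon_l\le Q^{-c_1}$.

Apply Lemma 3 to each half of the layers. The features are bounded by $A$ and $D_1^l=I$, so the network is admissible. In the second half, $\alpha T\ge M/48$ and $\sum\gamma_l^2\to0$ as $L\to\infty$. On instance $(i,j)$ we thus have $\|u^L-U(z^{a_i})\|=o(1)$ and
$$\langle u^L,v_{e_3}\rangle=\tfrac\kappa3\,\varsigma_j(a_i)+o(1).$$
Lemma 4 applies with $b=0$ and $\rho=\kappa/4$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: the code.** Fix a power of four $n_0$ with $\log_2n_0\ge50/\varepsilon$. The Gilbert–Varshamov bound [19] gives a binary linear code $\mathcal C$ of length $n_0$, dimension at least $n_0/8$ and distance at least $n_0/4$.

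Let $N=n_0^J=2^k$ be the largest power of $n_0$ not exceeding $S^{2-\varepsilon}$. The product code consists of the arrays on $[n_0]^J$ whose axis-parallel lines all lie in $\mathcal C$. It has an information set $\mathcal I$ with $|\mathcal I|\ge8^{-J}N$: every assignment of bits on $\mathcal I$ extends to a codeword. We also label the $N$ positions by addresses $b\in\{\pm1\}^k$.

**Step 2: the polytopes.** The coordinates are:

- a head $(z_1,z_2)$ and an output $z_3$, each of weight $\frac15$;
- a register $r_1,\dots,r_k$, each of weight $\frac1{5k}$;
- tape cells $x_b$, each of weight $\frac1{5N}$;
- numbers $\lambda_{\mathcal L,Y}$ of weight zero, one for each line $\mathcal L$ and each nonzero $Y\in\mathcal C$.

Put $h=2k^2/\sqrt N$ and $\psi_i=2iz_1-z_2-2i^2h$ for $1\le i\le2k+1$. For $j\in\mathcal I$, define $Z_j$ by requiring all coordinates to lie in $[-1,1]$, together with
$$|z_1|,\ |z_2|,\ |r_i|,\ |x_b|\le1+z_3,\tag{13}$$
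$$\psi_i-r_i\le h,\qquad\psi_{k+i}+r_i\le h\qquad(i\le k),\tag{14}$$
$$\sqrt N\,(b\cdot r-kh+\psi_{2k+1})-x_b\le0,\tag{15}$$
$$\lambda_{\mathcal L,Y}\ge0,\quad\sum_Y\lambda_{\mathcal L,Y}\le1,\quad\Big|x_b-\sum_Y\lambda_{\mathcal L,Y}Y_b\Big|\le1-z_3\quad(b\in\mathcal L),\tag{16}$$
$$z_3\le x_j.\tag{17}$$
Only (17) depends on $j$.

Consider the point with $z_3=-\frac12$, all $\lambda_{\mathcal L,Y}=2^{-n_0-1}$, and all other coordinates zero. For large $N$ it has slack at least $h$ in every inequality, and the normals have $\ell^1$ norm $O(k\sqrt N)$. Hence $Z_j$ has size $Q=N^2\le S^4$. Apply Lemma 2 with $(F_2,F_3,F_4)=(e_1,e_2,e_3)$ and all other directions zero.

Let $z^*$ have $z_3=-1$ and all other coordinates zero. It lies in $Z_j$. By (13), it satisfies the condition of Lemma 3 with $F=-e_3$ and $\alpha=\frac15$.

**Step 3: moves.** A *move* is a segment in $Z_j$ with displacement $\Delta$, together with a vector $F$ supported on the first three coordinates, such that $\|F\|_\infty\le1$ and
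$$\langle F-\Delta,\hat z-z\rangle_g\le0\quad\text{for all }\hat z\in Z_j\text{ and all }z\text{ on the segment.}$$
Its *cost* is $\|F\|_\infty+1/Q$. We use two kinds of move:

- A *free* move has $\|F-\Delta\|_g=0$.
- A *contact* move stays on the boundary of a constraint with outward normal $a$, and has $g_\nu(F_\nu-\Delta_\nu)=\chi a_\nu$ for all $\nu$, with $\chi\ge0$.

Divide a move among layers in fractions $\epsilon_l\le Q^{-c_1}$ summing to one, using pushes $\epsilon_lF$. By (5) and Lemma 2(b), the squared distance from the features to $W(z)$, as $z$ follows the segment, grows by at most
$$13Q^{-10}+A\sum\gamma_l^2.\tag{18}$$

**Step 4: writing a codeword $X$.** From $z^*$, raise $z_3$ to $0$ by a free move. During writing we keep $z_3=0$, $\lambda=0$, $r\in[-h,h]^k$ and $x\in[0,1]^N$. The head stays within $O(k^2h)=o(1)$ of the origin. Thus (13), (16) and (17) hold throughout. Each inequality in (14) and (15) holds whenever its $\psi$ is nonpositive.

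Say that the head is at station $i$ and depth $\theta$ when it equals $(2ih,2i^2h-\theta)$. There,
$$\psi_{i'}=\theta-2h(i-i')^2.$$
For $\theta\le2h$, only $\psi_i$ can be positive. The origin and the stations at depth zero are joined by free moves of cost $O(k^2h)$.

To set $r_i=h$, go to station $i$ and descend freely to depth $r_i+h$. Then increase the depth and $r_i$ equally until $r_i=h$. This is a contact move on (14), with $\chi=\Delta r_i/(5k)$ and
$$(F_1,F_2)=(0,-\Delta r_i)+5\chi\,(2i,-1).$$
Return freely to depth zero. Station $k+i$ sets $r_i=-h$ in the same way. We can therefore load any address, meaning $r=hb$, at cost $O(k^3h)$.

Now suppose $r=hb$ and $x_b=0$, with the head at station $2k+1$ and depth zero. Constraint (15) for $b$ is tight. Move linearly by
$$\Delta x_b=1,\qquad\Delta r=-\frac k{\sqrt N}\,b,\qquad\Delta\theta=\frac{k^2+1}{\sqrt N}\le h.$$
The constraint stays tight. For $b'\ne b$ we have $b'\cdot r\le(k-2)h$, so the other constraints (15) hold. This is a contact move with $\chi=1/(5N)$ and
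$$(F_1,F_2)=(0,-\Delta\theta)+N^{-1/2}(4k+2,-1).$$
Return freely to depth zero.

Doing this for every $b$ with $X_b=1$ produces $x=X$. It takes $O(kN)$ moves, of total cost $O(k^5\sqrt N)$. None of the moves depends on $j$.

**Step 5: reading.** Apply pushes $\epsilon_le_3$ with $\sum\epsilon_l=1$.

If $X_j=1$, these pushes realize a free move that raises $z_3$ from $0$ to $1$. Along it, set $\lambda_{\mathcal L,Y}=z_3$ for $Y=X|_{\mathcal L}$ whenever this word is nonzero. Then (16) and (17) hold, and the final point has $z_3=1$.

If $X_j=0$, let $z^{l+1}$ be the projection of $z^l+\epsilon_le_3$ onto $Z_j$ in the norm $\|\cdot\|_*$. The inner product in (5) is nonpositive, so (18) applies to this sequence too. Its increments satisfy $\|\Delta_l\|_*^2\le\epsilon_l\langle e_3,\Delta_l\rangle_*$. By Cauchy–Schwarz, the total displacement satisfies $\|\Delta\|_*^2\le\langle e_3,\Delta\rangle_*$.

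At the final point, put $\delta=1-z_3$ and $d_b=|x_b-X_b|$. Lemma 2(b) gives
$$\operatorname{mean}_b d_b^2\le z_3-z_3^2+O(Q^{-10})\le\delta+O(Q^{-10}).\tag{19}$$

By (16), the tape on each line is entrywise within $\delta$ of a convex combination of words of $\mathcal C$. Every word other than $X|_{\mathcal L}$ differs from it in at least a quarter of the positions. Hence
$$\operatorname{mean}_{b'\in\mathcal L}d_{b'}\ge\tfrac14d_b-2\delta\qquad(b\in\mathcal L).$$
By (17), $d_j\ge1-\delta$. Applying the last inequality along the $J$ axes in turn gives $\operatorname{mean}_bd_b\ge4^{-J}-4\delta$. Together with (19), this forces $\delta\ge16^{-J}/8$ for large $N$.

**Step 6: fitting the schedule.** Take $\bar D=D^\circ$, and leave the first $\lceil S\rceil$ layers unperturbed. Next run the block of Lemma 3 toward $z^*$, with $T=\sqrt N$. Then write $X$, read, and leave all remaining layers unperturbed.

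Layer $l$ can supply any push on the first three coordinates of size at most $b_l=\min\{|\xi_l|,S^{-c_0}\}/A$, while keeping $|E^l|\le1$. For a move, give that layer the fraction $b_l/\text{cost}$, shortening the last fraction as needed. With $c_0=4c_1+4$, every fraction is at most $Qb_l\le Q^{-c_1}$.

The skipped layers and shortened fractions waste a budget of $O(1)$. The total needed is $O(k^5\sqrt N)=o(S)$, whereas (3) provides $S/A$. The construction therefore ends before layer $L$.

By Lemma 3 and (18), all features are bounded by $A$, so the network is admissible on every instance. Since $\sum_{l>S}\gamma_l^2\le AN^{-1/4}$, the output is within $AN^{-1/8}$ of $U(z)$, where $z$ is the final point of Step 5. This error is negligible compared with $16^{-J}\ge N^{-0.08}$. Also
$$\langle U(z),v_{e_3}\rangle=\kappa z_3/5+O(Q^{-10}).$$

Lemma 4 thus applies with $N'=|\mathcal I|$, level $\frac\kappa5(1-16^{-J-1})$ and $\rho=c\,16^{-J}$. It gives
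$$\mathcal G(L,m)\ge c\,64^{-J}\min\{1,\sqrt{N/m}\}.$$
Finally, $64^{-J}\ge S^{-\varepsilon/4}$ and $N\ge S^{2-\varepsilon}/n_0$. For large $S$, the right side is at least $S^{-\varepsilon}\min\{1,S/\sqrt m\}$. ∎

## References

[1] Y. Zhao, Y. Li, H. Zhang, V. Monga, and Y. C. Eldar, "Deep, convergent, unrolled half-quadratic splitting for image deconvolution," arXiv:2402.12872, 2024.

[2] Y. Wang, J. Yang, W. Yin, and Y. Zhang, "A new alternating minimization algorithm for total variation image reconstruction," *SIAM J. Imaging Sci.*, 2008.

[3] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[4] Y. Li, M. Tofighi, J. Geng, V. Monga, and Y. C. Eldar, "Deep algorithm unrolling for blind image deblurring," arXiv:1902.03493.

[5] M. Mardani, Q. Sun, V. Papyan, S. Vasanawala, J. Pauly, and D. Donoho, "Degrees of freedom analysis of unrolled neural networks," arXiv:1906.03742.

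[6] A. Behboodi, H. Rauhut, and E. Schnoor, "Compressive sensing and neural networks from a statistical learning perspective," in *Compressed Sensing in Information Processing*, Birkhäuser, 2022.

[7] E. Schnoor, A. Behboodi, and H. Rauhut, "Generalization error bounds for iterative recovery algorithms unfolded as neural networks," arXiv:2112.04364.

[8] A. Shultzman, E. Azar, M. R. D. Rodrigues, and Y. C. Eldar, "Generalization and estimation error bounds for model-based neural networks," *ICLR*, 2023.

[9] P. L. Bartlett, D. J. Foster, and M. Telgarsky, "Spectrally-normalized margin bounds for neural networks," *NeurIPS*, 2017.

[10] C. Yun, S. Sra, and A. Jadbabaie, "Are deep ResNets provably better than linear predictors?" *NeurIPS*, 2019.

[11] P. Marion, "Generalization bounds for neural ordinary differential equations and deep residual networks," *NeurIPS*, 2023.

[12] A. Maurer, "A chain rule for the expected suprema of Gaussian processes," arXiv:1411.2635.

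[13] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*, Springer, 2000.

[14] J.-J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, 1977.

[15] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, 2006.

[16] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, 2002.

[19] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.
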